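\documentclass[11pt]{article}

\usepackage[a4paper,margin=0.8in]{geometry}
\usepackage{mathtools}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\hI}{\widehat{\mathcal{I}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\pr}{\mathrm{pr}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\wid}{wid}

\begin{document}

\title{Asymptotically Exact Widths of Memory-Dependent Interval Markov Chain Abstractions for Smooth Positive Transition Densities}
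\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An \emph{interval Markov chain} (IMC) abstraction encloses the expected cost of a stochastic system in an interval. This interval can be narrowed by refining the grid or by remembering $\ell$ past cells. Van Zutphen et al.\ recently gave an upper bound on the robust value-function width, quadratic in the horizon, and left open which of the two methods is more efficient. We study systems on a box with a positive transition density and a Lipschitz cost. Under their hypotheses, we prove a bound that is linear in the horizon and, at full-memory stages, decays geometrically in $\ell$ on every grid. For $C^2$ transition densities, nonconstant costs and positive initial densities, we compute the leading term of the expected-cost width as the number $M$ of cells per axis grows, uniformly in the horizon. If the mixed Hessian of the log-density is invertible, each full-memory stage contributes exactly order $M^{-2\ell-1}$, and a new \emph{look-back} abstraction of the same size attains order $M^{-2\ell-2}$. For the smooth class we also order the two methods at equal numbers of stored intervals. For fixed $\ell\ge1$, fine grids and a stationary start, memory gives a narrower expected-cost interval than refinement by the matching factor $N$ at horizons above $(1+\varepsilon)N$, and a wider one at horizons below $(1-\varepsilon)N$. For linear-Gaussian dynamics, we identify the fine-grid forgetting rate in terms of a spectral radius.
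\end{abstract}

\section{Introduction}\label{sec:intro}

Before an autonomous system is trusted to operate under random disturbances, one would like certified bounds on its safety and performance. Continuous-state stochastic models seldom yield such bounds in closed form. \emph{Finite-state abstractions} supply them by dividing the state space into cells and analyzing a finite model of the motion between cells; see \cite{Lavaei2022} for a survey. For Lipschitz transition densities, the classical error estimates are of first order in the cell diameter \cite{Abate2010,Soudjani2013}.

\emph{Interval Markov chains} (IMCs) build the discretization error into the model. Costs and transition probabilities become intervals, and robust dynamic programming returns a lower and an upper bound on the expected cost \cite{Givan2000}. The usual way to close the gap is to refine the partition. Gracia and Lahijanian \cite{Gracia2026} give a general sufficient condition for this to succeed.

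A second way is to remember the cells visited most recently. Banse et al.\ \cite{Banse2025} developed this idea for Markov-chain abstractions of stochastic systems, and van Zutphen, Banse, Herceg, Delimpaltadakis and Antunes \cite{Zutphen2026} extended it to IMCs. The main quantitative result of the latter work \cite[Theorem~4.3]{Zutphen2026} concerns the largest gap between the robust values at stage $k$ of a horizon $H$. For memory length $\ell\le k$, and for refinement by a factor $N$, it reads
\begin{equation}\label{eq:old}
D_k^{(\ell)}\le(H-k)\Bigl(L_c+\tfrac{G}{4}(H-k-1)C_c\Bigr)\Delta_\ell,\qquad
D_k^{\pr}\le(H-k)\Bigl(L_c+\tfrac{G}{4}(H-k-1)C_c\Bigr)\frac{d_M}{N}.
\end{equation}
Here $L_c,G,C_c$ are regularity constants, $d_M$ is the diameter of a base cell, and $\Delta_\ell$ measures how much the distribution inside the current cell can vary given the remembered cells. Decay of $\Delta_\ell$ is proved there for linear-Gaussian systems whose coefficient $\kappa$ is below one. The memory bound omits the first $\ell$ stages, so it does not control the expected-cost interval itself. Moreover, two upper bounds cannot decide which method is tighter, and \cite{Zutphen2026} poses this comparison as an open problem.

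Several related ideas come from outside the abstraction literature. Conditioning on the oldest hidden state of a window goes back to Birch's entropy bounds \cite{Birch1962}. Atar and Zeitouni \cite{Atar1997} derived exponential forgetting of filters from Birkhoff's contraction coefficient \cite{Birkhoff1957}, and filter stability gives upper bounds on the error of finite-window approximations in partially observed control \cite{Kara2022,Demirci2024}. Ergodicity coefficients bound the imprecision of finite imprecise chains \cite{Skulj2016}. In series expansions of hidden-Markov entropy rates, each added observation fixes two more coefficients \cite{Zuk2005}. We find a similar gain of two orders per step, with the cell size as the small parameter. To our knowledge, no earlier work gives lower bounds or leading constants for the widths of memory-dependent IMCs.

Our analysis rests on a description of one filtering step between small cells. On a grid with $M$ cells per axis, the step retains, to leading order, only the best linear fit of a function. It multiplies the slope of that fit by $\Lambda/(12M^2)$, where $\Lambda$ is the mixed Hessian of the log-transition density. The factor $1/(12M^2)$ is the variance of a uniform coordinate in a cell, as in high-resolution quantization \cite{Gray1998}.

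Our results, for a box-shaped state space with uniform grids, are as follows.
\begin{enumerate}
\item Under the hypotheses of \eqref{eq:old}, we prove a bound that is never larger, covers every stage and is linear in the horizon. We also show that $\Delta_\ell$ always decays geometrically (Theorem~\ref{thm:upper}).
\item For $C^2$ positive transition densities, nonconstant Lipschitz costs and positive initial densities, we give an asymptotic formula for the contribution of each stage to the width (Theorem~\ref{thm:exact}). If $\Lambda$ is invertible, $D_k^{(\ell)}$ has exact order $(H-k)M^{-2\ell-1}$ for $k\ge\ell$, and there are two-sided bounds valid for all $\ell$ at once (Theorem~\ref{thm:uniform}).
\item We construct a look-back abstraction with the same states, whose expected-cost interval is contained in that of \cite{Zutphen2026}. On every grid its width tends to zero geometrically in $\ell$. Under the assumptions of item~2, including invertibility, its order per stage is $M^{-2\ell-2}$.
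\item We compare memory with refinement at equal size. On a fixed grid, we give a sufficient condition for long memory to have the smaller value-function width, with a threshold that cannot be raised (Theorem~\ref{thm:fixed}). For the smooth class on fine grids, we show that the ordering of the expected-cost intervals reverses at an explicit horizon (Theorem~\ref{thm:crossover}).
\end{enumerate}

\section{Concrete system and width problem}\label{sec:system}

This section fixes the system class and the quantities to be compared.

\subsection{Preliminaries}

Rescaling the coordinates of a box preserves uniform grids and all the abstractions below, so we take $\X=[0,1]^n$. Let $\Y_M$ be its partition into $M^n$ congruent cubes, of diameter $d_M=\sqrt n/M$. We write $|\cdot|$ for the Euclidean norm, $\osc f=\sup f-\inf f$, and $a_\pm=\max\{\pm a,0\}$. The total variation distance is $\sup_A|\mu(A)-\nu(A)|$. The distance $W_1(\mu,\nu)$ is the supremum of $\int f\dd\mu-\int f\dd\nu$ over $1$-Lipschitz $f$.

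The concrete system is a Markov chain $(x_k)$ on $\X$ with initial law $\pi_0$ and kernel $\tau$. Given a stage cost $c$ and a horizon $H\ge1$, its expected cost is $J=\E\sum_{k=0}^{H-1}c(x_k)$. Our standing assumption consists of the hypotheses of \eqref{eq:old}.

\begin{assum}[Cellwise regularity]\label{ass:basic}
The cost $c$ is $L_c$-Lipschitz. The kernel has a density $t(z|x)$ that is continuous and positive on $\X\times\X$. For each $y\in\Y_M$ there is an integrable $g_y\ge0$ such that $|t(z|x)-t(z|\tilde x)|\le g_y(z)|x-\tilde x|$ for $x,\tilde x\in y$ and almost every $z$.
\end{assum}

Set
\[
G=\max_y\int_\X g_y,\qquad C_c=\osc c,\qquad t_{\min}=\min t,\qquad \beta=\int_\X\min_x t(z|x)\dd z>0,
\]
and let $Tf(x)=\int f(z)t(z|x)\dd z$. Doeblin's argument gives $\osc Tf\le(1-\beta)\osc f$. Hence there is a unique invariant law $\pi$, and the law of $x_k$ is within $(1-\beta)^k$ of $\pi$ in total variation. The concrete cost-to-go satisfies
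\begin{equation}\label{eq:v}
v_k:=\sum_{i=0}^{H-k-1}T^ic,\qquad \osc v_k\le C_c/\beta .
\end{equation}

The asymptotic results need more regularity.

\begin{assum}[Smooth dynamics]\label{ass:smooth}
The density $t$ is positive and $C^2$ on $\X\times\X$, the cost is Lipschitz and nonconstant, and $\pi_0$ has an almost everywhere positive density.
\end{assum}

This implies Assumption~\ref{ass:basic} on every grid, and we then take $g_y=\max|\nabla_xt|$. By Rademacher's theorem, $\nabla c(x_k)$ exists almost surely.

\subsection{The width problem}

An IMC abstraction $\I$ is \emph{sound} if its robust bounds satisfy $\underline J(\I)\le J\le\overline J(\I)$. Its \emph{expected-cost width} is $\wid(\I)=\overline J(\I)-\underline J(\I)$. Following \cite{Zutphen2026}, we measure its \emph{size} by the number of transition intervals used in a full-memory stage. This reflects the work of dynamic programming, and it does not include the work of computing the intervals. The problem is to determine the widths and to compare them at equal size.

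\section{Memory-dependent and look-back IMC abstractions}\label{sec:abstractions}

We recall the construction of \cite{Zutphen2026} and then tighten it without adding states. Proofs for this section and the next are in Appendix~\ref{sec:proofs}.

\subsection{Memory-dependent abstractions}

Let $r_k\in\Y_M$ be the cell containing $x_k$. Fix $\ell\ge0$ and put $\ell_k=\min\{k,\ell\}$. The stage-$k$ states are the words in $\Y_M^{\ell_k+1}$, and the system generates the state $m_k=(r_{k-\ell_k},\dots,r_k)$. The successor $my$ of a state $m$ is obtained by appending the cell $y$ and keeping at most the last $\ell+1$ cells.

Suppose each stage-$k$ state $m$ carries a nonempty family $\F_k(m)$ of probability measures on its last cell. Let $\underline c_k(m)$ and $\overline c_k(m)$ be the infimum and supremum of $\int c\dd\mu$ over $\mu\in\F_k(m)$. Define $\underline P_k(m,y)$ and $\overline P_k(m,y)$ in the same way from $\int\tau(y|x)\mu(\mathrm{d}x)$. Let $\mathsf P_k(m)$ be the set of probability vectors on $\Y_M$ within these bounds. The robust values are $\underline V_H=\overline V_H=0$ and
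\[
\underline V_k(m)=\underline c_k(m)+\min_{p\in\mathsf P_k(m)}\sum_yp(y)\underline V_{k+1}(my),\qquad
\overline V_k(m)=\overline c_k(m)+\max_{p\in\mathsf P_k(m)}\sum_yp(y)\overline V_{k+1}(my).
\]
They give $\underline J=\E\,\underline V_0(m_0)$ and $\overline J=\E\,\overline V_0(m_0)$. The \emph{robust value-function width} and its average along the concrete process are
\[
D_k=\max_m\,(\overline V_k-\underline V_k)(m),\qquad D_k^{\av}=\E\,(\overline V_k-\underline V_k)(m_k).
\]
Thus $D_k^{\av}\le D_k$, and $D_0^{\av}$ is the expected-cost width.

For a word $m=(y_0,\dots,y_j)$ and $\xi\in y_0$, let $\mu_{\xi,m}$ be the law of $x_j$ given $x_0=\xi$ and $x_1\in y_1,\dots,x_j\in y_j$. The \emph{remaining distributional ambiguity} is
\[
\Delta_j=\max_{m\in\Y_M^{j+1}}\ \sup_{\xi,\zeta\in y_0}W_1(\mu_{\xi,m},\mu_{\zeta,m}).
\]
For $j=0$ we have $\mu_{\xi,m}=\delta_\xi$ and $\Delta_0=d_M$.

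\begin{defn}[Memory-dependent abstraction \cite{Zutphen2026}]
The abstraction $\I_M^{(\ell)}$ uses the families $\F_k(m)=\{\mu_{\xi,m}:\xi\in y_0\}$, where $y_0$ is the first cell of $m$. Its value-function width is $D_k^{(\ell)}$. The classic abstraction refined by a factor $N$ is $\I_{MN}^{(0)}$, with value-function width $D_k^{\pr}$.
\end{defn}

\begin{rem}[Padding]
In \cite{Zutphen2026}, the states at stages $k<\ell$ are padded with dummy cells, and each transition interval is shared equally among the paddings of the successor. By backward induction the robust values do not depend on the padding, and they equal the values defined here.
\end{rem}

\subsection{Look-back abstractions}

The abstraction $\I_M^{(\ell)}$ allows the oldest remembered state to sit at any point of its cell. That state was, however, drawn from $\pi_0$ or produced by a transition. Using this fact requires no further memory. For $m=(y_0,\dots,y_j)$ and any $\xi\in\X$, let $\nu_{\xi,m}$ be the law of $x_{j+1}$ given $x_0=\xi$ and $x_1\in y_0,\dots,x_{j+1}\in y_j$.

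\begin{defn}[Look-back abstraction]
For $k>\ell$, the abstraction $\hI_M^{(\ell)}$ uses $\F_k(m)=\{\nu_{\xi,m}:\xi\in\X\}$. For $k\le\ell$, the family $\F_k(m)$ contains only the law of $x_k$ given $m_k=m$. If that event has probability zero, any single $\mu_{\xi,m}$ is used.
\end{defn}

The unobserved step is borrowed from the no-memory abstraction of \cite{Zutphen2026}, whose depth-one version agrees with $\hI_M^{(0)}$ at stages $k\ge1$. Both $\I_M^{(\ell)}$ and $\hI_M^{(\ell)}$ have size $M^{n(\ell+2)}$. The abstraction $\I_{MN}^{(0)}$ has this size exactly when
\begin{equation}\label{eq:match}
N=M^{\ell/2}.
\end{equation}

\begin{prop}[Soundness and inclusion]\label{prop:sound}
Under Assumption~\ref{ass:basic},
\[
\underline J(\I_M^{(\ell)})\le\underline J(\hI_M^{(\ell)})\le J\le\overline J(\hI_M^{(\ell)})\le\overline J(\I_M^{(\ell)}).
\]
For both abstractions and every $k<H$,
\begin{equation}\label{eq:costlower}
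D_k^{\av}-D_{k+1}^{\av}\ge\E\,(\overline c_k-\underline c_k)(m_k).
\end{equation}
\end{prop}

In particular, $\wid(\I_M^{(\ell)})\ge\E\osc_{r_0}c$, however long the memory is. The look-back abstraction has no such floor.

\section{Determining the robust value-function widths}\label{sec:widths}

We first bound the widths on an arbitrary grid and then compute them on fine grids. The comparison with refinement and the linear-Gaussian case follow.

\subsection{Bounding the width on an arbitrary grid}

Let $\Gamma$ be the supremum of
\[
\log\frac{t(z|x)\,t(\tilde z|\tilde x)}{t(z|\tilde x)\,t(\tilde z|x)}
\]
over $x,\tilde x$ in a common cell and $z,\tilde z$ in a common cell. Let $\widehat\Gamma$ be the same supremum with $x,\tilde x\in\X$ unrestricted. The corresponding Birkhoff coefficients $\theta=\tanh(\Gamma/4)$ and $\widehat\theta=\tanh(\widehat\Gamma/4)$ satisfy $\theta\le\widehat\theta<1$. Define
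\[
S=\frac{C_c+L_cd_M/(1-\theta)}{\beta\prod_{i\ge0}\max\{\beta,\,1-Gd_M\theta^i/2\}},\qquad B=L_c+\frac{GS}{2}.
\]
These constants are finite and depend on neither $\ell$ nor $H$.

\begin{thm}[Horizon-linear width bounds]\label{thm:upper}
Under Assumption~\ref{ass:basic}, $\Delta_j\le d_M\theta^j$ for all $j\ge0$. For all $\ell\ge0$ and $0\le k\le H$,
\begin{equation}\label{eq:upper}
D_k^{(\ell)}\le\sum_{i=k}^{H-1}\Bigl(L_c+\frac G2\min\{(H-i-1)C_c,\,S\}\Bigr)\Delta_{\ell_i}.
\end{equation}
In particular, $D_k^{(\ell)}\le(H-k)Bd_M\theta^\ell$ for $k\ge\ell$. Moreover,
\begin{equation}\label{eq:upperhat}
\wid(\hI_M^{(\ell)})\le(H-\ell-1)_+\,Bd_M\,\widehat\theta\,\theta^\ell .
\end{equation}
\end{thm}

Keeping only the first entry of the minimum in \eqref{eq:upper} gives the first bound in \eqref{eq:old}. The second follows in the same way with $\ell=0$ on the grid $\Y_{MN}$.

\subsection{Exact widths on fine grids}

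Under Assumption~\ref{ass:smooth}, define the matrix $\Lambda$ and its products along the concrete trajectory by
\[
\Lambda(x,z)_{ab}=\frac{\partial^2\log t(z|x)}{\partial x^{(a)}\partial z^{(b)}},\qquad
\Phi_{k,j}=12^{-j}\Lambda(x_{k-j},x_{k-j+1})\cdots\Lambda(x_{k-1},x_k)\quad(j\le k),
\]
with $\Phi_{k,0}$ the identity. Let $\underline\lambda$ and $\overline\lambda$ be the smallest and largest singular values of $\Lambda$ over $\X\times\X$. The logarithm defining $\Gamma$ is an average of $(x-\tilde x)^\top\Lambda\,(z-\tilde z)$ over two segments. Therefore
\begin{equation}\label{eq:thetasmooth}
\theta\le\tanh\frac{n\overline\lambda}{4M^2},\qquad\widehat\theta\le\tanh\frac{n\overline\lambda}{4M},
\end{equation}
and $S$, $B$ and $1/(1-\theta)$ are bounded uniformly in $M$.

For a compact $U\subset\R^n$, let $h_U(g)=\max_{q\in U}q^\top g$ and
\[
\Psi_k(U,x)=\sum_{\pm}\Bigl[h_U\bigl(\pm\nabla c(x)\bigr)+\min_{\alpha\in\R}\int_\X h_U\bigl(\pm(v_{k+1}(z)-\alpha)\nabla_xt(z|x)\bigr)\dd z\Bigr].
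\]
The set $U$ will describe the possible displacements of the conditional mean inside the current cell, after rescaling. The two terms account for the cost interval and the transition intervals. Put
\[
Q=[-\tfrac12,\tfrac12]^n,\qquad \mathsf s(z,\xi)=\frac1{12}\nabla_z\log\frac{t(z|\xi)}{t(z|0)},\qquad\widehat Q(z)=\{\mathsf s(z,\xi):\xi\in\X\},
\]
and define
\[
w_k^{(j)}=\E\,\Psi_k(\Phi_{k,j}^\top Q,x_k),\qquad\widehat w_k^{(j)}=\E\,\Psi_k\bigl(\Phi_{k,j}^\top\widehat Q(x_{k-j}),x_k\bigr).
\]
These numbers depend on the system and the horizon, but not on the grid. Since $h_Q=\frac12\|\cdot\|_1$,
\begin{equation}\label{eq:w}
w_k^{(j)}=\E\Bigl[\|\Phi_{k,j}\nabla c(x_k)\|_1+\min_\alpha\int_\X|v_{k+1}(z)-\alpha|\;\|\Phi_{k,j}\nabla_xt(z|x_k)\|_1\dd z\Bigr].
\end{equation}

We can now state the main result.

\begin{thm}[Asymptotically exact widths]\label{thm:exact}
Let Assumption~\ref{ass:smooth} hold and fix $\ell\ge0$. As $M\to\infty$, uniformly over all $0\le k<H$,
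\begin{align}
D_k^{\av}-D_{k+1}^{\av}&=M^{-2\ell_k-1}\bigl(w_k^{(\ell_k)}+o(1)\bigr)&&\text{for }\I_M^{(\ell)},\label{eq:exact}\\
D_k^{\av}-D_{k+1}^{\av}&=M^{-2\ell-2}\bigl(\widehat w_k^{(\ell)}+o(1)\bigr)&&\text{for }\hI_M^{(\ell)}\text{ and }k>\ell.\label{eq:exacthat}
\end{align}
For $\hI_M^{(\ell)}$ and $k\le\ell$, the difference is zero. The coefficients are bounded above uniformly in $k$ and $H$, and $w_k^{(0)}$ is uniformly bounded away from zero.

If $\Lambda$ is everywhere invertible, all the coefficients are uniformly bounded away from zero. In that case, for large $M$,
\[
D_k^{(\ell)}\asymp\frac{H-k}{M^{2\ell+1}}\quad(k\ge\ell),\qquad
\wid(\I_M^{(\ell)})\asymp\frac1M+\frac{H}{M^{2\ell+1}},\qquad
\wid(\hI_M^{(\ell)})\asymp\frac{(H-\ell-1)_+}{M^{2\ell+2}},
\]
where $\asymp$ means equality up to positive factors independent of $M$, $k$ and $H$.
\end{thm}

The next result allows the memory to grow while the grid stays fixed.

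\begin{thm}[Two-sided bounds for all memory lengths]\label{thm:uniform}
Let Assumption~\ref{ass:smooth} hold, let $\Lambda$ be everywhere invertible, and let $0<\varepsilon<\underline\lambda$. There are $C$ and $M_0$ such that, for all $M\ge M_0$ and all $0\le\ell\le k<H$,
\[
\frac1C\Bigl(\frac{\underline\lambda-\varepsilon}{12M^2}\Bigr)^{\ell}\le\frac{M\,D_k^{(\ell)}}{H-k}\le C\Bigl(\frac{\overline\lambda+\varepsilon}{12M^2}\Bigr)^{\ell}.
\]
\end{thm}

\subsection{Ordering memory and partition refinement}

For each coordinate direction, average the oscillation of $c$ over the lines of $\X$ in that direction. Let $\gamma_c$ be the largest of these $n$ averages. It is positive when $c$ is continuous and nonconstant.

\begin{thm}[Ordering on a fixed base grid]\label{thm:fixed}
Let Assumption~\ref{ass:basic} hold with $c$ nonconstant, and put $C_*=\sqrt n\,B/(t_{\min}\gamma_c)$. For all $N,\ell,H\ge1$,
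\begin{equation}\label{eq:ratio}
D_k^{(\ell)}\le C_*N\theta^\ell\,D_k^{\pr}\quad(\ell\le k<H),\qquad
\wid(\hI_M^{(\ell)})\le C_*N\widehat\theta\,\theta^\ell\,\wid(\I_{MN}^{(0)}).
\end{equation}
At equal size \eqref{eq:match}, both factors therefore tend to zero geometrically in $\ell$ if $\theta<M^{-1/2}$.

This threshold cannot be raised. For every $M\ge2$ and $\theta\in(M^{-1/2},1)$, there is a system that satisfies Assumption~\ref{ass:smooth} and has coefficient $\theta$, for which $D_k^{(\ell)}/D_k^{\pr}\to\infty$ at equal size as $\ell\to\infty$, uniformly over $\ell\le k<H$.
\end{thm}

Under Assumption~\ref{ass:smooth}, \eqref{eq:thetasmooth} gives $\theta<M^{-1/2}$ as soon as $M^{3/2}>n\overline\lambda/4$. For fixed $\ell$ and equal size, the two factors in \eqref{eq:ratio} are $O(M^{-3\ell/2})$ and $O(M^{-3\ell/2-1})$.

The expected-cost width of $\I_M^{(\ell)}$ behaves differently, because its first stage has no memory to use. Define
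\[
v=\sum_{i\ge0}\Bigl(T^ic-\int c\dd\pi\Bigr),\qquad
w(x)=\|\nabla c(x)\|_1+\min_\alpha\int_\X|v(z)-\alpha|\,\|\nabla_xt(z|x)\|_1\dd z.
\]

\begin{thm}[Crossover horizon]\label{thm:crossover}
Let Assumption~\ref{ass:smooth} hold, and fix $\ell\ge1$ and $\varepsilon\in(0,1)$. For all sufficiently large $M$ such that $N=M^{\ell/2}$ is an integer, the number
\[
H_*=N\,\frac{\int w\dd\pi_0}{\int w\dd\pi}
\]
satisfies
\begin{align*}
\wid(\I_M^{(\ell)})&<\wid(\I_{MN}^{(0)})\quad\text{for all }H\ge(1+\varepsilon)H_*,\\
\wid(\I_M^{(\ell)})&>\wid(\I_{MN}^{(0)})\quad\text{for all }1\le H\le(1-\varepsilon)H_*.
\end{align*}
\end{thm}

For a stationary start, $H_*=N$ regardless of the dynamics, the cost and the dimension. To leading order, memory pays for a single stage at resolution $M$, while refinement pays for $H$ stages at resolution $MN$.

\subsection{Linear-Gaussian systems}

Let $x_{k+1}$ be $Ax_k$ plus independent Gaussian noise with a fixed mean and covariance $\Sigma_w\succ0$. The process can be confined to $\X$ by renormalizing its transition density. Then $t$ is positive and smooth, and $\Lambda=A^\top\Sigma_w^{-1}$ is constant. Alternatively, it can be absorbed on leaving $\X$, as in \cite{Zutphen2026}. The absorbed process falls outside Assumption~\ref{ass:basic}, and for it we claim only the following statement about $\Delta_\ell$, taken over words of cells in $\X$.

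\begin{prop}[Linear-Gaussian forgetting rate]\label{prop:gauss}
For either truncation and all $A$, $M$ and $\ell$,
\[
\Delta_\ell\le d_M\tanh^\ell\bigl(\tfrac14d_M^2\|\Sigma_w^{-1}A\|_2\bigr).
\]
Moreover, with $\varrho$ the spectral radius of $\Sigma_w^{-1}A$,
\[
\lim_{M\to\infty}12M^2\liminf_{\ell\to\infty}\Delta_\ell^{1/\ell}=\lim_{M\to\infty}12M^2\limsup_{\ell\to\infty}\Delta_\ell^{1/\ell}=\varrho.
\]
\end{prop}

The estimate in \cite{Zutphen2026} is $\Delta_\ell\le d_M\min\{1,\kappa^\ell\}$. It can be the smaller one on coarse grids, but it gives no decay when $\kappa\ge1$. On fine grids $\kappa=n\|\Sigma_w^{-1}A\|_2/(4M^2)$, which is at least $3n$ times the asymptotic rate $\varrho/(12M^2)$.

\section{A worked example}\label{sec:example}

We evaluate the constants for the one-dimensional system of \cite[Example~3.4]{Zutphen2026}. It has $c(x)=x$, uniform $\pi_0$ and
\[
t(z|x)=1+2(x-\tfrac12)(z-\tfrac12).
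\]
The uniform law is invariant, and $\Lambda=2/t^2>0$. The operator $T$ multiplies $x-\frac12$ by $\frac16$, so $v_k$ is affine with slope $a_k=\frac65(1-6^{k-H})$. By symmetry, the minimum in \eqref{eq:w} is attained at $\alpha=v_{k+1}(\frac12)$. Using $1+a_{k+1}/6=a_k$, we obtain
\[
w_k^{(j)}=\frac{a_kI_j}{6^{j}},\qquad I_j=\int_{[0,1]^{j+1}}\prod_{i=0}^{j-1}\frac1{t(x_{i+1}|x_i)}\dd x_0\cdots\mathrm{d}x_j.
\]
Here $I_0=1$ and $I_1=\sum_{i\ge0}4^{-i}(2i+1)^{-2}\approx1.031$. The set $\widehat Q(z)$ is the interval from $0$ to $\frac16(1-(z-\frac12)^2)^{-1}$. It follows that $\widehat w_k^{(j)}=a_k\widehat I_j/6^{j+1}$, where $\widehat I_j$ is the same integral with the extra factor $(1-(x_0-\frac12)^2)^{-1}$. In particular, $\widehat I_0=\log3$.

In terms of the size $b$, a stage $k>\ell$ contributes the following leading term to the expected-cost width as $b\to\infty$.
\begin{center}
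\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
Abstraction&Size $b$&Contribution of stage $k$\\
\hline
classic&$M^2$&$a_k\,b^{-1/2}$\\
memory-dependent, $\ell=1$&$M^3$&$\frac16I_1\,a_k\,b^{-1}$\\
look-back, $\ell=0$&$M^2$&$\frac16(\log3)\,a_k\,b^{-1}$\\
look-back, $\ell=1$&$M^3$&$\frac1{36}\widehat I_1\,a_k\,b^{-4/3}$\\
\hline
\end{tabular}
\end{center}
Since the start is stationary, the crossover horizon for $\ell=1$ is $H_*=\sqrt M=b^{1/6}$.

\section{Conclusions and future work}\label{sec:conclusion}

Under Assumption~\ref{ass:basic}, the width of a memory-dependent IMC grows at most linearly in the horizon, and at full-memory stages it decays geometrically in the memory length. Under Assumption~\ref{ass:smooth} with $\Lambda$ invertible, each remembered cell gains exactly two orders in the cell size, and an unobserved look-back step gains one more. For smooth systems on fine grids, the choice between the abstraction of \cite{Zutphen2026} and refinement at equal size is decided by the horizon $H_*$.

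The proofs use positivity of the density, and the constants deteriorate when the noise is weak. Noise with small support calls for a different analysis. It would also be useful to treat controlled systems and nonuniform partitions, and to include the work of computing the intervals in the comparison.

\appendix
\section{Technical results and proofs}\label{sec:proofs}

We use two consequences of the Markov property. They hold for both abstractions.
\begin{itemize}
\item[(M1)] If $\sigma$ is a nonempty suffix of a stage-$k$ state $m$, every member of $\F_k(m)$ is a mixture of the measures $\mu_{\xi,\sigma}$. To see this, condition on the concrete state in the first cell of $\sigma$. The intervals of $m$ therefore lie in those generated by the family $\{\mu_{\xi,\sigma}\}_\xi$.
\item[(M2)] If $\Prob(m_k=m)>0$, the law of $x_k$ given $m_k=m$ is a mixture of members of $\F_k(m)$. For $\I_M^{(\ell)}$, condition on $x_{k-\ell_k}$. For $\hI_M^{(\ell)}$, condition on $x_{k-\ell-1}$ if $k>\ell$, and use the definition otherwise.
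\end{itemize}
We also use the local estimate from the proof of \eqref{eq:old} in \cite{Zutphen2026}.
\begin{itemize}
\item[(L)] A family of measures on a cell $y$ with $W_1$-diameter at most $\delta$ generates a cost interval of length at most $L_c\delta$. Any two probability vectors within its transition intervals are at total variation distance at most $G\delta/2$.
\end{itemize}
Indeed, $\tau(y'|\cdot)$ is Lipschitz on $y$ with constant $\int_{y'}g_y$, and these constants sum over $y'$ to at most $G$.

\begin{proof}[Proof of Proposition~\ref{prop:sound}]
By (M1) with $\sigma=m$, the intervals of $\hI_M^{(\ell)}$ lie in those of $\I_M^{(\ell)}$. Backward induction gives the two outer inequalities.

Let $p^\circ(y)=\Prob(r_{k+1}=y\mid m_k)$. By (M2), almost surely $p^\circ\in\mathsf P_k(m_k)$ and $\E[c(x_k)\mid m_k]$ lies in the cost interval. Write $p\cdot V$ for $\sum_yp(y)V(m_ky)$, so that $\E V(m_{k+1})=\E[p^\circ\cdot V]$. Then $\E\,\overline V_k(m_k)\ge\E c(x_k)+\E\,\overline V_{k+1}(m_{k+1})$, and the reverse inequality holds for $\underline V$. Summing over $k$ proves soundness. The same identity gives
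\begin{equation}\label{eq:increment}
D_k^{\av}-D_{k+1}^{\av}=\E\Bigl[(\overline c_k-\underline c_k)(m_k)+\max_{p\in\mathsf P_k(m_k)}(p-p^\circ)\cdot\overline V_{k+1}+\max_{p\in\mathsf P_k(m_k)}(p^\circ-p)\cdot\underline V_{k+1}\Bigr].
\end{equation}
Both maxima are nonnegative, which proves \eqref{eq:costlower}.
\end{proof}

As in \cite{Zutphen2026}, we factor the conditional measures into Markov kernels. For a word $m=(y_0,\dots,y_j)$, set $b_j=1$. For $i=j-1,\dots,-1$, define
\[
b_i(x)=\int_{y_{i+1}}t(z|x)b_{i+1}(z)\dd z,\qquad K_if(x)=\frac1{b_i(x)}\int_{y_{i+1}}f(z)t(z|x)b_{i+1}(z)\dd z.
\]
We regard $K_if$ as a function on $y_i$ for $i\ge0$, and on $\X$ for $i=-1$. The factors $b_i$ telescope, so
\begin{equation}\label{eq:factor}
\int f\dd\mu_{\xi,m}=K_0\cdots K_{j-1}f(\xi),\qquad\int f\dd\nu_{\xi,m}=K_{-1}K_0\cdots K_{j-1}f(\xi).
\end{equation}
All functions $f$ below are bounded and measurable.

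\begin{lem}[Contraction]\label{lem:contract}
We have $\osc K_if\le\theta\osc f$ for $i\ge0$, and $\osc K_{-1}f\le\widehat\theta\osc f$.
\end{lem}

\begin{proof}
We recall the sharp comparison between total variation and Hilbert's metric \cite{Cohen2023}. If $\osc\log(\mathrm{d}\mu/\mathrm{d}\nu)\le\Gamma$, the log-odds of any nontrivial event under $\mu$ and $\nu$ differ by at most $\Gamma$. Over an interval of length $\Gamma$, the logistic function increases by at most $\tanh(\Gamma/4)$. This number therefore bounds the total variation distance.

The density ratio of $K_i(x,\cdot)$ and $K_i(\tilde x,\cdot)$ is proportional to $t(z|x)/t(z|\tilde x)$ on $y_{i+1}$. Its logarithm has oscillation at most $\Gamma$ if $i\ge0$, and at most $\widehat\Gamma$ if $i=-1$.
\end{proof}

A $1$-Lipschitz function has oscillation at most $d_M$ on a cell. Hence \eqref{eq:factor} gives
\begin{equation}\label{eq:diam}
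\Delta_j\le d_M\theta^j,\qquad W_1(\nu_{\xi,m},\nu_{\zeta,m})\le d_M\widehat\theta\,\theta^j\quad(m\in\Y_M^{j+1}).
\end{equation}

The next lemma controls the robust values uniformly in $\ell$ and $H$. Its proof tracks the length of a common suffix, as in coupling arguments for chains with long memory \cite{Bressaud1999}.

\begin{lem}[Regularity of the robust values]\label{lem:values}
Let $V$ be $\underline V$ or $\overline V$, for either abstraction. For every $k$, we have $\osc V_k\le S$. Moreover, the oscillation of $V_k(m)-v_k(x)$ over all pairs $(m,x)$ with $x$ in the last cell of $m$ is at most $6Bd_M/(\beta(1-\theta))$.
\end{lem}

\begin{proof}
Let $s_j$ be the largest value of $|V_k(m)-V_k(\tilde m)|$ over all $k\le H$ and all pairs of stage-$k$ states that are equal or share their last $j$ cells. Then $s_0\ge s_1\ge\dots\ge s_{\ell+1}=0$. Put
\[
a_0=C_c,\quad\epsilon_0=1-\beta,\qquad a_j=L_cd_M\theta^{j-1},\quad\epsilon_j=\min\{1-\beta,\,Gd_M\theta^{j-1}/2\}\quad(j\ge1).
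\]
Let $m\ne\tilde m$ share their last $j$ cells at a stage $k<H$, and let $p,\tilde p$ be their optimal rows. Both rows dominate the vector with entries $\int_y\min_xt(z|x)\dd z$, whose mass is $\beta$. Combining this with (M1), (L) and \eqref{eq:diam}, we find that $p$ and $\tilde p$ are within $\epsilon_j$ in total variation, and that the two cost endpoints differ by at most $a_j$.

Couple $p$ and $\tilde p$ maximally. When the next cells agree, the successors share their last $j+1$ cells. Since $s_{j+1}\le s_0$, we obtain
\begin{equation}\label{eq:srec}
s_j\le a_j+(1-\epsilon_j)s_{j+1}+\epsilon_js_0\qquad(0\le j\le\ell).
\end{equation}
Equivalently, $s_0-s_j\ge(1-\epsilon_j)(s_0-s_{j+1})-a_j$. Iterating from $j=0$ gives
\[
0\ge s_0\prod_{j=0}^\ell(1-\epsilon_j)-\sum_{j=0}^\ell a_j,
\]
so $s_0\le S$. Then \eqref{eq:srec} yields $s_1\le\sum_{j\ge1}(a_j+\epsilon_jS)\le\delta$, where $\delta:=Bd_M/(1-\theta)$.

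Let $\widetilde V_k(x)$ be the value of $V_k$ at the word that repeats the cell of $x$. Apply (M1) with a one-cell suffix, together with (L). The cost endpoint of this word is within $L_cd_M$ of $c(x)$, and its optimal row is within $Gd_M/2$ of $(\tau(y|x))_y$. Thus
\[
|\widetilde V_k-c-T\widetilde V_{k+1}|\le L_cd_M+\tfrac12Gd_MS+s_1\le2\delta.
\]
Since $v_k=c+Tv_{k+1}$, it follows that
\[
\osc(\widetilde V_k-v_k)\le4\delta+(1-\beta)\osc(\widetilde V_{k+1}-v_{k+1}).
\]
Hence $\osc(\widetilde V_k-v_k)\le4\delta/\beta$. Passing from $\widetilde V_k(x)$ to $V_k(m)$ adds at most $2s_1\le2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bound on $\Delta_j$ is in \eqref{eq:diam}. Let $\delta_k$ be the largest $W_1$-diameter of the families $\F_k(m)$, and let $p^+,p^-$ be the maximizing and minimizing rows at $m$. Then
\[
(\overline V_k-\underline V_k)(m)=(\overline c_k-\underline c_k)(m)+p^+\cdot(\overline V_{k+1}-\underline V_{k+1})+(p^+-p^-)\cdot\underline V_{k+1},
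\]
with the values on the right taken at the successors of $m$. By (L),
\[
D_k\le D_{k+1}+\bigl(L_c+\tfrac G2\osc\underline V_{k+1}\bigr)\delta_k.
\]
The oscillation is trivially at most $(H-k-1)C_c$, and it is at most $S$ by Lemma~\ref{lem:values}. For $\I_M^{(\ell)}$ we have $\delta_k=\Delta_{\ell_k}$, which gives \eqref{eq:upper}. For $\hI_M^{(\ell)}$ we have $\delta_k=0$ if $k\le\ell$, and $\delta_k\le d_M\widehat\theta\,\theta^\ell$ otherwise. This gives \eqref{eq:upperhat}.
\end{proof}

We turn to fine grids. On a cell with center $y^{\mathrm c}$, use the coordinate $u=M(x-y^{\mathrm c})\in Q$. For a function $f$ on the cell and a vector $g\in\R^n$, set
\[
\Pi f=12\int_Qu\,f(y^{\mathrm c}+u/M)\dd u,\qquad(\iota g)(u)=g^\top u.
\]
Then $\Pi$ annihilates constants, $\Pi\iota g=g$, $\osc\iota g=\|g\|_1$ and $|\Pi f|\le C\osc f$. From here on, the constants $C$ and those in $O(\cdot)$ are independent of $M$, $k$, $H$ and the cells involved.

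\begin{lem}[One filtering step]\label{lem:step}
Let $t$ be positive and $C^2$. There is a sequence $\omega_M\to0$, depending only on $t$, such that the following holds for every word $(y_0,\dots,y_j)$. For $0\le i<j$, $x\in y_i$, $z\in y_{i+1}$ and $f$ on $y_{i+1}$,
\begin{equation}\label{eq:step}
\osc\bigl(12M^2K_if-\iota\,\Lambda(x,z)\Pi f\bigr)\le\omega_M\osc f.
\end{equation}
For $z\in y_0$, $\xi\in\X$ and $f$ on $y_0$,
\begin{equation}\label{eq:stephat}
\bigl|M\bigl(K_{-1}f(\xi)-K_{-1}f(0)\bigr)-\mathsf s(z,\xi)^\top\Pi f\bigr|\le\omega_M\osc f.
\end{equation}
\end{lem}

\begin{proof}
Let $\xi_*=y_i^{\mathrm c}$ if $i\ge0$, and $\xi_*=0$ if $i=-1$. In the coordinate $u$ on $y_{i+1}$, let $\psi=\log t(\cdot|\xi)-\log t(\cdot|\xi_*)$. For $a\in[0,1]$, let $\rho_a$ be the probability density on $Q$ proportional to $t(\cdot|\xi_*)\,b_{i+1}\,e^{a\psi}$. Differentiating in $a$ gives
\[
K_if(\xi)-K_if(\xi_*)=\int_0^1\operatorname{Cov}_{\rho_a}(\psi,f)\dd a.
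\]

The function $b_{i+1}$ is either constant or a positive mixture of the functions $t(z'|\cdot)$. Hence $\log b_{i+1}$ is Lipschitz with constant $\max|\nabla_x\log t|$, whatever the length of the word. It follows that $\osc\log\rho_a=O(1/M)$, and so $\rho_a=1+O(1/M)$ uniformly. Now use
\[
\operatorname{Cov}_\rho(\psi,f)=\frac12\iint(\psi(u)-\psi(\tilde u))(f(u)-f(\tilde u))\rho(u)\rho(\tilde u)\dd u\dd\tilde u.
\]
Replace $\rho_a$ by $1$, and then $\psi$ by $\iota g$ for a vector $g$. The covariance of $\iota g$ and $f$ under the uniform density is $g^\top\Pi f/12$, so
\[
\Bigl|K_if(\xi)-K_if(\xi_*)-\tfrac1{12}g^\top\Pi f\Bigr|\le C\Bigl(\frac{\osc\psi}M+\osc(\psi-\iota g)\Bigr)\osc f.
\]

If $i\ge0$ and $\xi=\xi_*+u'/M$, uniform continuity of $\Lambda$ gives $\nabla_u\psi=M^{-2}(\Lambda(x,z)^\top u'+o(1))$. Taking $g=M^{-2}\Lambda(x,z)^\top u'$ proves \eqref{eq:step}. If $i=-1$, then $\nabla_u\psi=M^{-1}(12\,\mathsf s(z,\xi)+o(1))$. Taking $g=12\,\mathsf s(z,\xi)/M$ proves \eqref{eq:stephat}.
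\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For $\hI_M^{(\ell)}$ and $k\le\ell$, all intervals are single points and \eqref{eq:increment} vanishes. In the remaining cases, put $j=\ell_k$, fix a concrete trajectory, and write $m=m_k=(y_0,\dots,y_j)$ and $\Phi=\Phi_{k,j}$. In this proof, constants may depend on $\ell$. All $o(1)$ terms are uniform in the trajectory, $k$ and $H$.

\emph{Step 1. The conditional measures.} Suppose $\osc(F-\iota g)\le\eta$ on $y_{i+1}$. Then $|\Pi F-g|\le C\eta$, and \eqref{eq:step} gives
\[
\osc\bigl(M^2K_iF-\tfrac1{12}\iota\Lambda g\bigr)\le C(\eta+\omega_M|g|).
\]
Apply this $j$ times, with $\Lambda$ evaluated along the trajectory. If $\osc(Mf-\iota g)\le\eta$ on $y_j$, we obtain
\begin{equation}\label{eq:iterated}
\osc\bigl(M^{2j+1}K_0\cdots K_{j-1}f-\iota\Phi g\bigr)\le C(\eta+\omega_M|g|).
\end{equation}
To treat the two abstractions together, use the notation
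\[
\begin{array}{c|ccccc}
&e&\mu_\xi&\xi_*&q_\xi&U\\\hline
\I_M^{(\ell)}\rule{0pt}{2.8ex}&2j+1&\mu_{\xi,m}&y_0^{\mathrm c}&M\Phi^\top(\xi-\xi_*)&\Phi^\top Q\\
\hI_M^{(\ell)}\rule{0pt}{2.8ex}&2j+2&\nu_{\xi,m}&0&\Phi^\top\mathsf s(x_{k-j},\xi)&\Phi^\top\widehat Q(x_{k-j})
\end{array}
\]
The vectors $q_\xi$ are dense in $U$. The set $U$ contains $0$ and is uniformly bounded. By \eqref{eq:factor}, \eqref{eq:iterated} and, for the second row, \eqref{eq:stephat},
\begin{equation}\label{eq:expansion}
M^e\Bigl(\int f\dd\mu_\xi-\int f\dd\mu_{\xi_*}\Bigr)=q_\xi^\top g+O(\eta+\omega_M|g|)\quad\text{uniformly in }\xi.
\end{equation}

\emph{Step 2. The cost interval.} Let $\eta_M(x)$ be the oscillation of $Mc-\iota\nabla c(x)$ on the cell of $x$. It is at most $2\sqrt nL_c$, and it tends to zero at every point where $c$ is differentiable. The law $\pi_0$ is absolutely continuous, and for $k\ge1$ the density of $x_k$ is at most $\max t$. Dominated convergence therefore gives
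\begin{equation}\label{eq:eta}
\sup_k\E\,\eta_M(x_k)\to0.
\end{equation}
Taking the supremum and infimum over $\xi$ in \eqref{eq:expansion}, with $f=c$, yields
\begin{equation}\label{eq:costterm}
M^e(\overline c_k-\underline c_k)(m)=h_U(\nabla c(x_k))+h_U(-\nabla c(x_k))+O(\eta_M(x_k)+\omega_M).
\end{equation}

\emph{Step 3. The transition intervals.} Let $p_*(y)=\int\tau(y|x)\mu_{\xi_*}(\mathrm{d}x)$ and $g(z)=\nabla_xt(z|x_k)$. For any cell $y$ and any $z\in y$, the function $f=M^n\tau(y|\cdot)$ satisfies $\osc(Mf-\iota g(z))=o(1)$ on $y_j$, because $\nabla_xt$ is uniformly continuous. By \eqref{eq:expansion}, for all $z\in y$,
\begin{equation}\label{eq:rows}
\begin{aligned}
R^+(y)&:=\overline P_k(m,y)-p_*(y)=M^{-e-n}\bigl(h_U(g(z))+o(1)\bigr),\\
R^-(y)&:=p_*(y)-\underline P_k(m,y)=M^{-e-n}\bigl(h_U(-g(z))+o(1)\bigr).
\end{aligned}
\end{equation}

\emph{Step 4. The optimization over rows.} Dualize the constraint $\sum_yp(y)=1$. For every vector $F$, linear programming duality gives
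\begin{equation}\label{eq:dual}
\max_{p\in\mathsf P_k(m)}\sum_y(p-p_*)(y)F(y)=\min_\alpha\sum_y\Bigl[R^+(y)(F(y)-\alpha)_++R^-(y)(F(y)-\alpha)_-\Bigr].
\end{equation}
Take $F(y)=\overline V_{k+1}(my)$. Adding a constant to $F$ or to $v_{k+1}$ changes neither \eqref{eq:dual} nor $\Psi_k$. By \eqref{eq:v} and Lemma~\ref{lem:values}, we may thus assume that $v_{k+1}$ is uniformly bounded and that $F(y)=v_{k+1}(z)+O(1/M)$ for $z\in y$.

For real $a$, we have $h_U(ag)=h_U(g)a_++h_U(-g)a_-$. Since $R^\pm\ge0$ and $h_U\ge0$, the minima in \eqref{eq:dual} and in $\Psi_k$ can be restricted to a fixed bounded interval containing the ranges of $F$ and $v_{k+1}$. Insert \eqref{eq:rows} into \eqref{eq:dual} and average over $z$ in each cell. This gives
\[
M^e\max_p\,(p-p_*)\cdot\overline V_{k+1}=\min_\alpha\int_\X h_U\bigl((v_{k+1}(z)-\alpha)g(z)\bigr)\dd z+o(1).
\]
The same argument with $F(y)=-\underline V_{k+1}(my)$ gives
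\[
M^e\max_p\,(p_*-p)\cdot\underline V_{k+1}=\min_\alpha\int_\X h_U\bigl(-(v_{k+1}(z)-\alpha)g(z)\bigr)\dd z+o(1).
\]

Replacing $p_*$ by $p^\circ$ changes the sum of the two maxima by $(p_*-p^\circ)\cdot(\overline V_{k+1}-\underline V_{k+1})$. Both rows are admissible, so their total variation distance is $O(M^{-e})$ by \eqref{eq:rows}. By Lemma~\ref{lem:values}, $\osc(\overline V_{k+1}-\underline V_{k+1})=O(1/M)$. The change is therefore $O(M^{-e-1})$. Substituting these estimates and \eqref{eq:costterm} into \eqref{eq:increment}, and using \eqref{eq:eta}, proves \eqref{eq:exact} and \eqref{eq:exacthat}.

\emph{Step 5. Size of the coefficients.} The upper bounds follow from \eqref{eq:v} and the boundedness of $U$, $\nabla c$ and $\nabla_xt$. All terms of $\Psi_k$ are nonnegative, so for lower bounds it suffices to consider the cost terms. Since $c$ is nonconstant,
\[
\E|\nabla c(x_k)|\ge\min\Bigl\{\int|\nabla c|\dd\pi_0,\ t_{\min}\int_\X|\nabla c|\dd x\Bigr\}>0.
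\]
This bounds $w_k^{(0)}$ from below. If $\Lambda$ is invertible, then $\underline\lambda>0$ and $|\Phi_{k,j}g|\ge(\underline\lambda/12)^j|g|$, which bounds $w_k^{(j)}$ from below.

The cost terms in $\widehat w_k^{(j)}$ add up to $\osc_\xi\mathsf s(z,\xi)^\top g$, with $z=x_{k-j}$ and $g=\Phi_{k,j}\nabla c(x_k)$. The $\xi$-gradient of $\mathsf s(z,\xi)^\top g$ is $\Lambda(\xi,z)g/12$, which is nonzero for $g\ne0$. The oscillation is thus positive for $g\ne0$. It is also continuous in $(z,g)$ and homogeneous in $g$, so by compactness it is at least $|g|/C$. This bounds $\widehat w_k^{(j)}$ from below.

Summing \eqref{eq:exact} and \eqref{eq:exacthat} over the stages gives the orders of the two expected-cost widths, and the lower bound on $D_k^{(\ell)}\ge D_k^{\av}$. The matching upper bound on $D_k^{(\ell)}$ follows from Theorem~\ref{thm:upper} and \eqref{eq:thetasmooth}.
\end{proof}

To let the memory grow, we combine Lemma~\ref{lem:step} with a standard invariant-cone argument.

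\begin{lem}[Long words]\label{lem:long}
Let $t$ be positive and $C^2$, let $\|\cdot\|$ be a norm on $\R^n$, and let $\varepsilon>0$. In each of the following cases there are $C$ and $M_0$ such that the conclusion holds for all $M\ge M_0$ and all words, of any length $j+1$.
\begin{itemize}
\item[(a)] If $\|\Lambda(x,z)g\|\le\lambda_0\|g\|$ for all $x,z,g$, then
\[
\osc K_0\cdots K_{j-1}f\le C\Bigl(\frac{\lambda_0+\varepsilon}{12M^2}\Bigr)^j\osc f.
\]
\item[(b)] Let $E$ be a projection commuting with every $\Lambda(x,z)$. Suppose $\|\Lambda g\|\ge\lambda_1\|g\|$ on its range and $\|\Lambda g\|\le\lambda_2\|g\|$ on its kernel, where $0\le\lambda_2<\lambda_1$ and $\varepsilon<\lambda_1$. Put
\[
N_1(f)=\|E\Pi f\|,\qquad N_2(f)=\|\Pi f-E\Pi f\|+\osc(f-\iota\Pi f).
\]
If $N_2(f)\le N_1(f)$, then
\[
\osc K_0\cdots K_{j-1}f\ge\frac1C\Bigl(\frac{\lambda_1-\varepsilon}{12M^2}\Bigr)^jN_1(f).
\]
\end{itemize}
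\end{lem}

\begin{proof}
Let $f'=12M^2K_if$. By \eqref{eq:step},
\begin{equation}\label{eq:perturb}
\|\Pi f'-\Lambda\Pi f\|+\osc(f'-\iota\Pi f')\le C\omega_M\osc f.
\end{equation}
The seminorm $N_0(f)=\|\Pi f\|+\osc(f-\iota\Pi f)$ is equivalent to $\osc f$, with constants independent of $M$. In case (a), \eqref{eq:perturb} gives $N_0(f')\le(\lambda_0+C\omega_M)N_0(f)$. Iterating proves (a).

In case (b), $N_2(f)\le N_1(f)$ implies $\osc f\le CN_1(f)$. Then \eqref{eq:perturb} gives
\[
N_1(f')\ge(\lambda_1-C\omega_M)N_1(f),\qquad N_2(f')\le(\lambda_2+C\omega_M)N_1(f).
\]
For large $M$, it follows that $N_2(f')\le N_1(f')$ and $N_1(f')\ge(\lambda_1-\varepsilon)N_1(f)$. Iterate, and use $N_1\le C\osc$ at the end.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Use the Euclidean norm. Lemma~\ref{lem:long}(a) gives $\Delta_\ell\le Cd_M((\overline\lambda+\varepsilon)/(12M^2))^\ell$. The upper bound follows from \eqref{eq:upper}, since $B$ is bounded in $M$.

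For the lower bound, choose $\gamma>0$ such that $\{|\nabla c|\ge\gamma\}$ has positive Lebesgue measure. Then $\inf_i\Prob(|\nabla c(x_i)|\ge\gamma)>0$. By \eqref{eq:eta} and Markov's inequality, for any fixed $\gamma'>0$ the event
\[
|\nabla c(x_i)|\ge\gamma,\qquad\eta_M(x_i)\le\gamma'
\]
has probability bounded away from zero, uniformly in $i$ and in large $M$.

Take $E$ to be the identity, $\lambda_1=\underline\lambda$ and $\lambda_2=0$. If $\gamma'$ is small enough, then on this event the function $f=Mc$ on $r_i$ satisfies $N_2(f)\le\gamma/2\le N_1(f)$. For $i\ge\ell$, Lemma~\ref{lem:long}(b) and \eqref{eq:factor} then give
\[
(\overline c_i-\underline c_i)(m_i)\ge\frac{\gamma}{2CM}\Bigl(\frac{\underline\lambda-\varepsilon}{12M^2}\Bigr)^\ell.
\]
Summing \eqref{eq:costlower} over $i=k,\dots,H-1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
\emph{The comparison.} A line parallel to a coordinate axis crosses $MN$ cells of $\Y_{MN}$. Since $c$ is continuous, its oscillations on these cells sum to at least its oscillation on the line. Integrating over the lines gives
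\[
(MN)^{-n}\sum_{y\in\Y_{MN}}\osc_yc\ge\frac{\gamma_c}{MN}.
\]
For $i\ge1$, the density of $x_i$ is at least $t_{\min}$. Hence \eqref{eq:costlower} yields
\[
D_k^{\pr}\ge\frac{(H-k)t_{\min}\gamma_c}{MN}\quad(k\ge1),\qquad\wid(\I_{MN}^{(0)})\ge\frac{(H-1)t_{\min}\gamma_c}{MN}.
\]
Together with Theorem~\ref{thm:upper}, this proves \eqref{eq:ratio}.

\emph{Sharpness.} Let $\phi$ be a smooth $1/M$-periodic function of the first coordinate. Choose it odd about each cell center, nonnegative on the right half of each cell, and with maximum $1$. The number $\chi=\int_\X\phi^2$ can be made arbitrarily close to $1$, so we may assume $\theta\chi\sqrt M>1$. Take $\pi_0$ uniform and
\[
t(z|x)=1+\theta\phi(x)\phi(z),\qquad c(x)=x^{(1)}.
\]
Then $\Gamma=2\log\frac{1+\theta}{1-\theta}$, so the coefficient of this system is $\theta$.

Write $\langle\cdot\rangle$ for the average over a cell. Since $\langle\phi\rangle=0$, the functions $b_i$ are constant and $K_if=\langle f\rangle+\theta\langle\phi f\rangle\phi$. Every full-memory cost interval therefore has length $2\theta^\ell\chi^{\ell-1}\langle\phi c\rangle$, where $\langle\phi c\rangle>0$ is the same in all cells. By \eqref{eq:costlower}, $D_k^{(\ell)}$ is at least $H-k$ times this length.

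For this fixed system, Theorem~\ref{thm:upper} on the grid $\Y_{MN}$ bounds $D_k^{\pr}$ by a constant multiple of $(H-k)/N$. At equal size, $D_k^{(\ell)}/D_k^{\pr}$ is thus at least a constant multiple of $(\theta\chi\sqrt M)^\ell$, which tends to infinity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crossover}]
Write $w_k=w_k^{(0)}$. By Theorem~\ref{thm:exact}, these numbers lie between two positive constants, and uniformly in $H$,
\[
\wid(\I_M^{(\ell)})=\frac{w_0+o(1)}M+O(HM^{-2\ell-1}),\qquad\wid(\I_{MN}^{(0)})=\frac{1+o(1)}{MN}\sum_{k<H}w_k.
\]
In the first formula, the stages $1\le k<\ell$ contribute $O(M^{-3})$ and have been absorbed in the first term. Since $NM^{-2\ell}\to0$,
\begin{equation}\label{eq:widthratio}
\frac{\wid(\I_M^{(\ell)})}{\wid(\I_{MN}^{(0)})}=(1+o(1))\frac{Nw_0}{\sum_{k<H}w_k}+o(1)\qquad(M\to\infty),
\end{equation}
again uniformly in $H$.

We have $\osc(v-v_{k+1})\le C_c(1-\beta)^{H-k-1}/\beta$. By \eqref{eq:w}, this gives $|w_k-\E w(x_k)|\le C(1-\beta)^{H-k-1}$. Also $|\E w(x_k)-\int w\dd\pi|\le C(1-\beta)^k$, because $w$ is bounded. As $H\to\infty$, it follows that
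\[
w_0\to\int w\dd\pi_0>0,\qquad\frac1H\sum_{k<H}w_k\to\int w\dd\pi>0.
\]

These quantities do not involve $M$. There is thus an $H_1$, independent of $M$, such that for $H\ge H_1$ the fraction on the right of \eqref{eq:widthratio} lies between $(1-\varepsilon/2)H_*/H$ and $(1+\varepsilon/2)H_*/H$. This proves both inequalities for $H\ge H_1$ and large $M$. For $H<H_1$, the ratio \eqref{eq:widthratio} tends to infinity with $N$. Since $H_*\to\infty$, these horizons eventually lie below $(1-\varepsilon)H_*$, as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
For the absorbed process, let $t$ be the restriction of the Gaussian transition density to $\X\times\X$. Formula \eqref{eq:factor} and Lemmas~\ref{lem:contract}, \ref{lem:step} and~\ref{lem:long} do not use the normalization $\int t(z|x)\dd z=1$. They therefore apply to both truncations, and in both $\Lambda=A^\top\Sigma_w^{-1}$. The first claim follows from \eqref{eq:diam} and $\Gamma\le d_M^2\|\Lambda\|_2$.

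The matrix $\Lambda$ has spectral radius $\varrho$. Given $\varepsilon>0$, choose a norm in which its operator norm is at most $\varrho+\varepsilon$. Lemma~\ref{lem:long}(a) gives $12M^2\limsup_\ell\Delta_\ell^{1/\ell}\le\varrho+2\varepsilon$ for large $M$. This settles the case $\varrho=0$.

If $\varrho>0$, let $E$ be the real spectral projection of $\Lambda$ for the eigenvalues of modulus $\varrho$. For small $\varepsilon$, choose a norm on its range in which the inverse of $\Lambda$ has norm at most $1/(\varrho-\varepsilon)$. Choose a norm on its kernel in which $\Lambda$ has norm $\lambda_2<\varrho-\varepsilon$, and take the sum of the two norms on $\R^n$.

For a Euclidean unit vector $g$ in the range of $E$, the function $f(x)=g^\top x$ is $1$-Lipschitz, with $N_2(f)=0$ and $N_1(f)=\|g\|/M$. Lemma~\ref{lem:long}(b) gives $12M^2\liminf_\ell\Delta_\ell^{1/\ell}\ge\varrho-2\varepsilon$ for large $M$. Letting $\varepsilon\to0$ completes the proof.
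\end{proof}

\end{document}
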